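\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathsf{low}}
\newcommand{\mi}{\mathsf{mid}}
\newcommand{\hi}{\mathsf{high}}

\title{Non-linear Dynkin games with Bermudan strategies: how many optimal stopping problems are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract:} We consider constructions of Nash equilibria in non-linear non-zero-sum Dynkin games which access the evaluations only through successive rounds of optimal stopping problems. On a grid with $N$ periods, the worst-case number of rounds for an exact equilibrium is $N-1$, even under coherent risk measures. If one agent has a non-expansive evaluation, and his pay-offs and assessments stay in $[0,1]$, then $O(1/\varepsilon)$ rounds give, for every $N$, an $\varepsilon$-equilibrium in which this agent plays an $\varepsilon$-maximin strategy. For equilibria with this additional property, we show that the order $1/\varepsilon$ cannot be improved.

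\section{Introduction}

Dynkin games with linear evaluations have long been solved by iterating one-agent optimal stopping problems (cf., e.g., \cite{Bismut} in the zero-sum case, and \cite{HZ}, \cite{HHM} in the non-zero-sum case). The recursion of Hamad\`ene and Zhang \cite{HZ}, in which the agents take turns in playing a best response, was extended in \cite{GQ} to $g$-expectations in discrete time. Grigorova, Quenez and Yuan \cite{GQY} carried it over to general non-linear evaluations and Bermudan strategies. Their equilibrium is the limit of a sequence of solutions of the one-agent problems studied in \cite{GQY0}. No rate of convergence is given.

The number of iterations has been studied for \emph{linear} optimal stopping. Policy iteration ends after at most as many steps as there are dates \cite{KS}. For pay-offs in $[0,1]$, Chen and Goldberg \cite{CG} approximate the value within $1/(r+1)$ by $r$ nested levels of conditional expectations, and show that this order is sharp for their expansion. We know of no earlier lower bound which covers all reductions of a non-linear game to optimal stopping.

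We ask how far the construction of \cite{GQY} can be shortened. We allow any number of one-agent problems in each round, with arbitrary pay-offs built in an adapted way from the pay-offs of the game and the earlier solutions. We call the number of rounds the \emph{rank}. For a grid with $N$ periods, we obtain the following results.
\begin{itemize}
\item The worst-case rank of an exact equilibrium is $N-1$, and it is attained by a game with coherent risk measures (Theorem \ref{T1}). The recursion of \cite{GQY} ends after $N+1$ problems, so it is optimal up to two rounds. On an unbounded Bermudan grid, there may be no equilibrium of finite rank.
\item For approximate equilibria, the recursion is far from optimal: its error can stay above $1/2$ for $N-1$ rounds. If agent 2 has a non-expansive evaluation and his two pay-offs differ by at most $1$, then $O(\log N\log(1/\varepsilon))$ best responses give an $\varepsilon$-equilibrium. If, moreover, his pay-offs and assessments stay in $[0,1]$, then $O(1/\varepsilon)$ suffice (Theorem \ref{T2}). These equilibria are \emph{prudent}: agent 2 secures his maximin value up to $\varepsilon$.
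\item For prudent equilibria, the bound $O(1/\varepsilon)$ is optimal. For fixed $\varepsilon<1/6$, the bound $O(\log N)$ is optimal up to a factor $\log\log N$ (Theorem \ref{T3}).
\end{itemize}
For $\varepsilon$-equilibria which need not be prudent, a gap remains between our bounds (cf.\ Remark \ref{Rgap}).

Our notion of rank is modelled on the rank of adapted functions of Hoover and Keisler \cite{HK}; cf.\ \cite{BBP} for the relation of the latter to linear optimal stopping. Examples which disclose one layer of information per round are familiar in oracle complexity (cf.\ \cite{Nem}). The upper bounds use threats from an auxiliary zero-sum game, as in the argument of Mertens and Neyman \cite{Mertens} and in \cite{LS}. The threats are computed by variants of policy iteration \cite{HoKa}.

Section \ref{S2} introduces the evaluations and the one-agent problems. Section \ref{S3} contains the three theorems and their proofs. The recursion of \cite{GQY} is analysed in the Appendix.

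\section{The framework}\label{S2}

We work on a filtered probability space with horizon $T$ and trivial initial $\sigma$-algebra. Relations between random variables hold almost surely, and all pay-offs are bounded. Except in Corollary \ref{C1}, the Bermudan grid consists of stopping times $0=\theta_0<\dots<\theta_N=T$, with $N\geq1$ fixed. We write $k$ for $\theta_k$ and $\cf_k$ for $\cf_{\theta_k}$. The set $\Theta$ of Bermudan strategies is then the set of $(\cf_k)$-stopping times with values in $\{0,\dots,N\}$.

An \emph{evaluation} is given by operators $\rho_k:L^\infty(\cf_{k+1})\to L^\infty(\cf_k)$, $k<N$, with the following properties:
\begin{itemize}
\item \emph{(monotonicity)} $\rho_k[\eta]\leq\rho_k[\eta']$ if $\eta\leq\eta'$;
\item \emph{(zero-one law)} $\one_A\rho_k[\eta]=\one_A\rho_k[\one_A\eta]$ for $A\in\cf_k$.
\end{itemize}
For $S,\tau\in\Theta$ and $\eta\in L^\infty(\cf_\tau)$, we set $\rho_{S,\tau}[\eta]:=M_S$, where $M_k=\eta$ on $\{\tau\leq k\}$ and $M_k=\rho_k[M_{k+1}]$ on $\{\tau>k\}$. This is the form which the evaluations of \cite{GQY} take on a finite grid.

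\begin{remark}
In our examples on finite grids, $\Omega$ is finite and each $\rho_k$ is continuous. Properties (i)--(vi) of \cite{GQY} then follow from the backward recursion. The continuity properties used there hold because monotone sequences in $\Theta$ are stationary. The examples thus satisfy all the assumptions of \cite{GQY}.
\end{remark}

An evaluation is \emph{non-expansive} if $\rho_k[\eta+c]\leq\rho_k[\eta]+c$ for all constants $c\geq0$. This includes all translation-invariant evaluations, and it allows for discounting. In this case, for $A\in\cf_k$ and $c\geq 0$,
\begin{equation}\label{ne}
\eta\leq\eta'+c\ \text{ on }A\quad\Longrightarrow\quad\rho_k[\eta]\leq\rho_k[\eta']+c\ \text{ on }A.
\end{equation}
An evaluation is \emph{coherent} if each $\rho_k$ is an infimum of conditional expectations, so that $-\rho_k$ is a conditional coherent risk measure.

A \emph{stopping set} is a sequence $D=(D_k)$ with $D_k\in\cf_k$ and $D_N=\Omega$. We also regard it as a set of pairs $(k,\omega)$.

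\begin{definition}
Let $\rho$ be an evaluation, $\xi$ a bounded adapted process and $D$ a stopping set. The \emph{one-agent problem} with data $(\xi,D)$ has the value process
\[
V_k=\xi_k\ \text{ on }D_k,\qquad V_k=\xi_k\vee\rho_k[V_{k+1}]\ \text{ off }D_k.
\]
Its \emph{continuation values} are the random variables $\rho_k[V_{k+1}]$, $k<N$.
\end{definition}

Thus $V_k$ is the optimal value for an agent who receives $\xi$ on stopping, and who has to stop at the latest when $D$ is reached. By backward induction, it is optimal to stop as soon as $V=\xi$.

\section{The game problem}\label{S3}

Agent $i\in\{1,2\}$ has an evaluation $\rho^i$ and adapted pay-offs $X^i\leq Y^i$, with $X^i_N=Y^i_N$. When agent 1 plays $\tau$ and agent 2 plays $\sigma$, their assessments are, as in \cite{GQY},
\begin{align*}
J_1(\tau,\sigma)&:=\rho^1_{0,\tau\wedge\sigma}\big[X^1_\tau\one_{\{\tau\leq\sigma\}}+Y^1_\sigma\one_{\{\sigma<\tau\}}\big],\\
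J_2(\tau,\sigma)&:=\rho^2_{0,\tau\wedge\sigma}\big[X^2_\sigma\one_{\{\sigma<\tau\}}+Y^2_\tau\one_{\{\tau\leq\sigma\}}\big].
\end{align*}
We write $M^i_k$ for the same expressions with $\rho^i_{k,\tau\wedge\sigma}$ in place of $\rho^i_{0,\tau\wedge\sigma}$.

\begin{definition}
A pair $(\tau,\sigma)$ is an \emph{$\varepsilon$-equilibrium} if neither agent can raise his assessment by more than $\varepsilon$ by changing his own strategy. A \emph{Nash equilibrium} is a $0$-equilibrium. A strategy $\sigma$ is \emph{$\varepsilon$-maximin} if
\[
\inf_{\tau}J_2(\tau,\sigma)\geq\sup_{\sigma'}\inf_{\tau}J_2(\tau,\sigma')-\varepsilon.
\]
An $\varepsilon$-equilibrium $(\tau,\sigma)$ is \emph{prudent} if $\sigma$ is $\varepsilon$-maximin.
\end{definition}

\begin{definition}\label{Drank}
Let $\cg^0$ be the filtration generated by $X^1,Y^1,X^2,Y^2$. Let $\cg^{r+1}$ be the filtration generated by $\cg^r$ and by the continuation values of all one-agent problems, for $\rho^1$ or $\rho^2$, whose data are $\cg^r$-adapted. A strategy has \emph{rank at most $r$} if it is a $\cg^r$-stopping time. A pair has rank at most $r$ if both its strategies do.
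\end{definition}

A \emph{best-response problem} of agent $i$ is a one-agent problem for $\rho^i$ in which $\xi=Y^i$ on $D$ and $\xi=X^i$ off $D$. The recursion of \cite{GQY} solves one such problem per step, so after $r$ steps its strategies have rank at most $r$. Our lower bounds hold for every construction covered by Definition \ref{Drank}, even one designed for the game at hand.

\begin{theorem}\label{T1}
i) Every game with $N$ periods has a Nash equilibrium of rank at most $N-1$.

ii) For each $N\geq2$, there is a game with $N$ periods, coherent evaluations and pay-offs in $[-1,1]$ which has no $\varepsilon$-equilibrium of rank at most $N-2$ for $\varepsilon<\frac12\,12^{1-N}$.

iii) If the evaluations are required to be neither coherent nor non-expansive, statement ii) holds for all $\varepsilon<\frac12$.
\end{theorem}

We say that agent 2 is \emph{normalised} if $X^2$ and $Y^2$ take values in $[0,1]$, and each $\rho^2_k$ maps $[0,1]$-valued variables to $[0,1]$-valued variables.

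\begin{theorem}\label{T2}
Let $\rho^2$ be non-expansive, and let $r,p\geq1$ be integers.

i) If agent 2 is normalised, then $r+1$ successive best-response problems give a prudent $\frac1r$-equilibrium.

ii) If $Y^2-X^2\leq1$, then $p(\lfloor\log_2N\rfloor+3)+1$ successive best-response problems give a prudent $2^{-p}$-equilibrium.

In both cases, the rank is at most the number of problems.
\end{theorem}

\begin{theorem}\label{T3}
For each integer $R\geq1$, there is a game with at most $(4R^2+2)^R$ periods, in which $\rho^2$ is non-expansive, agent 2 is normalised and $Y^2-X^2\leq1/R$, such that no strategy of rank at most $R-1$ is $\varepsilon$-maximin for $\varepsilon<1/(6R)$.
\end{theorem}

Hence, over the games of Theorem \ref{T2} i), the best accuracy which prudent equilibria of rank at most $r\geq2$ can guarantee lies between
\[
\frac1{6(r+1)}\qquad\text{and}\qquad\frac1{r-1}.
\]
Rescaling the game of Theorem \ref{T3} by the factor $R$ gives a game covered by Theorem \ref{T2} ii). Over such games with at most $N$ periods, and for fixed $\varepsilon\in(0,1/6)$, the worst-case rank of a prudent $\varepsilon$-equilibrium is therefore at least of order $\log N/\log\log N$, and at most of order $\log N$.

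\paragraph{Exact equilibria.}
Optimal stopping truncates a continuation value on one side, which turns an affine function into a convex one. The game truncates it on both sides. We construct operators which depend on the current state only when their argument is not convex.

Let $\Lambda:=\{-3,-1,1,3\}$, and let $s:=(-1,-1,1,1)$ be the sign function on $\Lambda$. The probability vectors
\[
h^1:=\tfrac14(1,0,3,0),\quad h^2:=\tfrac14(0,3,0,1),\quad q^+:=\tfrac18(3,0,3,2),\quad q^-:=\tfrac18(2,3,0,3)
\]
on $\Lambda$ all have mean zero. For $z\in\Lambda$ and $w\in\mathbb R^\Lambda$, we set
\[
\Phi^i(z,w):=\frac{3+z}6\min(h^i\cdot w,\,q^+\cdot w)+\frac{3-z}6\min(h^i\cdot w,\,q^-\cdot w).
\]
This function is affine in $z$. As a function of $w$, it is a minimum of finitely many expectations.

\begin{lemma}\label{L1}
i) If $w$ is convex on $\Lambda$, then $\Phi^i(z,w)=h^i\cdot w$ for all $z$.

ii) $\Phi^1(z,s)=z/12$ and $\Phi^2(z,-s)=-z/12$.

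iii) $\Phi^1(z,w)+\Phi^2(z,-w)\leq0$ for all $z$ and $w$.
\end{lemma}

\begin{proof}
i) A convex $w$ is the sum of an affine function and of $\alpha\one_{\{-3\}}+\beta\one_{\{3\}}$, with $\alpha,\beta\geq0$. The four expectations agree on affine functions. At each of the points $\pm3$, the mass of $h^i$ is at most $1/4$ and the mass of $q^\pm$ is at least $1/4$. Hence $h^i\cdot w\leq q^\pm\cdot w$.

ii) This follows from $h^1\cdot s=h^2\cdot(-s)=1/2$ and $q^\pm\cdot s=\pm1/4$.

iii) Both $\Phi^1(z,\cdot)$ and $\Phi^2(z,\cdot)$ are dominated by the expectation under $\frac{3+z}6q^++\frac{3-z}6q^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
i) We use the classical backward induction. Let $u^i_N:=X^i_N$. For $k<N$, let $c^i_k:=\rho^i_k[u^i_{k+1}]$ and
\[
E^2_k:=\{X^2_k\geq c^2_k\},\qquad E^1_k:=\big\{X^1_k\geq Y^1_k\one_{E^2_k}+c^1_k\one_{\Omega\setminus E^2_k}\big\}.
\]
Let $(u^1_k,u^2_k)$ be equal to $(X^1_k,Y^2_k)$ on $E^1_k$, to $(Y^1_k,X^2_k)$ on $E^2_k\setminus E^1_k$, and to $(c^1_k,c^2_k)$ elsewhere. Agent $i$ stops at the first date in $E^i$, or at $N$ if there is none. By monotonicity and the zero-one law, he obtains $u^i_0$, and no deviation gives him more.

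The variable $c^i_k$ is a continuation value of the problem in which stopping is compulsory at every date, $\xi_{k+1}=u^i_{k+1}$, and $\xi=0$ at the other dates. By induction, it is $\cg^{N-k}_k$-measurable. Since the decisions at date $0$ are deterministic, the rank is at most $N-1$.

ii) Let $(\cf_k)$ be generated by independent variables $Z_1,\dots,Z_N$, uniformly distributed on $\Lambda$. We set $\rho^i_0:=E$ and
\[
\rho^i_k[\eta]:=\Phi^i\big(Z_k,\eta(Z_1,\dots,Z_k,\cdot)\big),\qquad1\leq k<N.
\]
Let $b_k:=12^{k-N}$ for $k\geq1$, and $b_0:=b_1$. The pay-offs are
\[
X^i_k:=-b_k,\quad Y^i_k:=b_k\quad(k<N),\qquad X^1_N:=s(Z_N),\quad X^2_N:=-s(Z_N).
\]
The pay-offs of the two agents add up to zero. Lemma \ref{L1} iii) and backward induction give
\begin{equation}\label{sum}
J_1(\tau,\sigma)+J_2(\tau,\sigma)\leq0\quad\text{for all }\tau,\sigma.
\end{equation}

\emph{Step 1: each round discloses at most one variable.} Let $\ch^r_k$ be generated by the $Z_l$ with $N-r\leq l\leq k$. We show that $\cg^r\subset\ch^r$ for $r\leq N-2$. This holds for $r=0$. Let $r\leq N-3$ and $m:=N-r$, and consider a one-agent problem with $\ch^r$-adapted data.

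At dates $k\geq m$, its values and continuation values are functions of $Z_m,\dots,Z_k$. The continuation value at date $m-1$ is then an affine function of $Z_{m-1}$ alone. The data are deterministic before date $m$, so $V_{m-1}$ is a convex function of $Z_{m-1}$. By Lemma \ref{L1} i), all the continuation values at dates $k\leq m-2$ are deterministic. The continuation values are thus $\ch^{r+1}$-adapted, which completes the induction.

\emph{Step 2: the deviations.} Let $(\tau,\sigma)$ have rank at most $N-2$. The $\sigma$-algebra $\ch^{N-2}_1$ is trivial, so either $\sigma\equiv0$, or $\sigma\equiv1$, or $\sigma\geq2$. In the first two cases, $J_1(N,\sigma)=b_1$.

In the third case, let $\tau'$ be the first date $k\geq1$ with $Z_k<0$, or $N$ if there is none. For the pair $(\tau',\sigma)$, we claim that $M^1_k\geq b_ks(Z_k)$ on $\{\tau'\wedge\sigma\geq k\}$, for $k\geq1$. There is equality on $\{\tau'\wedge\sigma=k\}$. On $\{\tau'\wedge\sigma>k\}$ we have $Z_k>0$, and the claim at date $k+1$, together with Lemma \ref{L1} ii), gives $M^1_k\geq b_kZ_k\geq b_k$. This proves the claim. As $\sigma\geq2$, the same computation gives $M^1_1\geq b_1\max(Z_1,-1)$, and hence $J_1(\tau',\sigma)\geq b_1/2$.

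Similarly, agent 2 can obtain at least $b_1/2$ against $\tau$, by playing $N$ or by stopping at the first date with $Z_k>0$. (A tie only raises his pay-off.) By \eqref{sum}, one of the agents gains at least $b_1/2=\frac12\,12^{1-N}$ by deviating.

iii) The same proof applies with $12\Phi^i$ in place of $\Phi^i$, and with $b_k:=1$ for all $k$.
\end{proof}

The grids of \cite{GQY} may have a random number of periods. Our definitions extend to the case where this number is finite and revealed at $\theta_1$: the backward recursions are run separately for each of its values.

\begin{corollary}\label{C1}
On such a grid, there is a game with bounded pay-offs and coherent evaluations satisfying properties (i)--(ix) of \cite{GQY} which has no Nash equilibrium of finite rank.
\end{corollary}

\begin{proof}
At $\theta_1$, an integer $N\geq2$ is drawn with probability $2^{1-N}$. The game of Theorem \ref{T1} ii) is then played on $\theta_1<\dots<\theta_{N+1}=T$. We set $\rho^i_0:=E$, $X^i_0:=-2$ and $Y^i_0:=2$. The continuity properties follow from those of the finite games by dominated convergence.

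In a Nash equilibrium nobody stops at $0$. As each value of $N$ has positive probability, the equilibrium induces a Nash equilibrium in each finite game. Step 1 above applies on each of these games, so a pair of rank at most $r$ fails to be an equilibrium in the game with $N=r+2$.
\end{proof}

\paragraph{Approximate equilibria.}
We now assume that $\rho^2$ is non-expansive, and we write $\rho,X,Y$ for $\rho^2,X^2,Y^2$. We set $F_k[\eta]:=X_k\vee\rho_k[\eta]$; this operator also satisfies \eqref{ne}. We define
\[
U_N:=X_N,\qquad U_k:=Y_k\wedge F_k[U_{k+1}],
\]
so that $X\leq U\leq Y$. Let $W^D$ denote the value process of the best-response problem of agent 2 with stopping set $D$.

\begin{lemma}\label{L2}
We have $U\leq W^D$, with equality if $D=\{U=Y\}$. If $\delta\geq0$ and $W^D\leq U+\delta$ on $D\cup\{U=Y\}$, then $W^D\leq U+\delta$ everywhere.
\end{lemma}

\begin{proof}
On $D$, we have $W^D=Y$. Off $D$, we have $W^D_k=F_k[W^D_{k+1}]$. Off $\{U=Y\}$, we have $U_k=F_k[U_{k+1}]$. All the statements follow by backward induction and \eqref{ne}.
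\end{proof}

\begin{lemma}\label{L3}
We have $\sup_\sigma\inf_\tau J_2(\tau,\sigma)=U_0$. If $W^D\leq U+\delta$, then $D$, the continuation values of $W^D$ and one best-response problem of agent 1 determine a prudent $\delta$-equilibrium.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first date $k<N$ such that $\rho_k[W^D_{k+1}]\leq X_k+\delta$, or $N$ if there is none. Then $U_\sigma\leq X_\sigma+\delta$. On $\{k<\sigma\}$, we have $\rho_k[U_{k+1}]>X_k$ by \eqref{ne}, and hence $U_k\leq\rho_k[U_{k+1}]$. For every $\tau$, backward induction gives
\begin{equation}\label{safe}
M^2_k\geq U_k-\delta\geq X_k-\delta\quad\text{on }\{k\leq\tau\wedge\sigma\}.
\end{equation}
So $\sigma$ guarantees $U_0-\delta$. By Lemma \ref{L2}, agent 1 holds agent 2 down to $U_0$ by stopping at the first date in $\{U=Y\}$. The choice $D=\{U=Y\}$, $\delta=0$ now proves the first statement. For general $D$ and $\delta$, it follows that $\sigma$ is $\delta$-maximin.

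Consider the best-response problem of agent 1 with stopping set $(\{\sigma\leq k\})_k$. Let $\tilde\tau\leq\sigma$ be the first date at which its value equals its pay-off. Let $\pi$ be the first date in $D$ strictly after $\sigma$, with $\pi:=N$ on $\{\sigma=N\}$. We set
\[
\tau:=\tilde\tau\one_{\{\tilde\tau<\sigma\}}+\pi\one_{\{\tilde\tau=\sigma\}}.
\]
Since $X^1_N=Y^1_N$, the assessment $J_1(\tau,\sigma)$ equals the value of this problem. Since $X^1\leq Y^1$, no strategy of agent 1 does better.

Let $\bar W$ be the value process of the best-response problem of agent 2 with stopping set $(\{\tau\leq k\})_k$. On $\{\sigma<k\leq\tau\}$, the date $\tau$ is the first date in $D$ from $k$ on, so $\bar W_k=W^D_k$. Consequently,
\[
\bar W_k=F_k[W^D_{k+1}]\leq X_k+\delta=M^2_k+\delta\quad\text{on }\{\sigma=k<\tau\}.
\]
On $\{\tau=k\leq\sigma\}$, we have $\bar W_k=Y_k=M^2_k$. On $\{k<\tau\wedge\sigma\}$, backward induction, \eqref{ne} and \eqref{safe} give
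\[
\bar W_k\leq X_k\vee(M^2_k+\delta)=M^2_k+\delta.
\]
Thus $\sup_{\sigma'}J_2(\tau,\sigma')=\bar W_0\leq J_2(\tau,\sigma)+\delta$.
\end{proof}

The next lemma halves the error. We first impose a stop wherever $U=Y$ is possible. We then remove every second one of these provisional stops in each round, while making permanent the stops which have been certified as almost correct.

\begin{lemma}\label{L4}
Let $W$ be an adapted process with $U\leq W\leq U+\delta$. Starting from $W$, a sequence of $\lfloor\log_2N\rfloor+3$ best-response problems can be formed, the last of which satisfies $W^D\leq U+\delta/2$.
\end{lemma}

\begin{proof}
Let $C:=\{W\geq Y,\ k<N\}$. This set contains $\{U=Y,\ k<N\}$, and $Y\leq U+\delta$ on $C$. Let $n_k$ be the number of dates $l\leq k$ in $C$, with $n_{-1}:=0$. Starting from $B^0:=\{k=N\}$, we define
\begin{gather*}
C^j:=C\cap\{2^j\text{ divides }n_k\},\qquad D^j:=B^j\cup C^j,\qquad W^j:=W^{D^j},\\
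B^{j+1}:=B^j\cup\big(C\cap\{F_k[W^j_{k+1}]>Y_k+\delta/2\}\big).
\end{gather*}
We prove by induction on $j$ that
\begin{equation}\label{inv}
Y\leq U+\delta/2\ \text{ on }B^j,\qquad W^j\leq U+\delta\ \text{ everywhere}.
\end{equation}
For $j=0$, this follows from Lemma \ref{L2}. Assume \eqref{inv} for $j$. On $B^{j+1}\setminus B^j$, we have
\[
F_k[U_{k+1}]\geq F_k[W^j_{k+1}]-\delta>Y_k-\delta/2,
\]
which gives the first inequality for $j+1$.

Let $e_k:=1$ if $\lfloor n_{k-1}/2^j\rfloor$ is even, and $e_k:=0$ otherwise. Note that $e_{k+1}$ is $\cf_k$-measurable. We check by backward induction on $k$ that
\begin{equation}\label{drop}
W^{j+1}_k\leq W^j_k+e_k\,\delta/2.
\end{equation}
There are three cases.
\begin{itemize}
\item On $D^{j+1}$, we have $W^{j+1}_k=Y_k\leq W^j_k$.
\item Off $D^j\cup D^{j+1}$, we have $e_{k+1}=e_k$, and \eqref{ne} applies.
\item On $D^j\setminus D^{j+1}$, we are in $C\setminus B^{j+1}$ and $n_k$ is an odd multiple of $2^j$. Hence $e_k=1$, $e_{k+1}=0$, and
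\[
W^{j+1}_k\leq F_k[W^j_{k+1}]\leq Y_k+\delta/2=W^j_k+\delta/2.
\]
\end{itemize}
By \eqref{drop}, on $C\setminus D^{j+1}$ we have $W^{j+1}_k\leq F_k[W^j_{k+1}]+\delta/2\leq Y_k+\delta$. On $D^{j+1}$, we have $W^{j+1}=Y\leq U+\delta$. Lemma \ref{L2} gives the second inequality in \eqref{inv} for $j+1$.

Let $m:=\lfloor\log_2N\rfloor+1$. Then $C^m$ is empty, so $D^m=B^m\subset B^{m+1}=D^{m+1}$. Since $Y\leq W^m$ on $D^{m+1}$, backward induction gives $W^{m+1}\leq W^m$. On $C\setminus B^{m+1}$, we get
\[
W^{m+1}_k\leq F_k[W^m_{k+1}]\leq Y_k+\delta/2.
\]
Together with the first inequality in \eqref{inv} and Lemma \ref{L2}, this yields $W^{m+1}\leq U+\delta/2$. We have solved $m+2$ problems.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For ii), we apply Lemma \ref{L4} $p$ times, starting from $W=Y$ and $\delta=1$, and we conclude by Lemma \ref{L3}.

For i), let $\delta_n:=(r+1-n)/r$ for $1\leq n\leq r$. We set
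\[
D^1:=\{k=N\},\qquad W^n:=W^{D^n},\qquad D^{n+1}:=D^n\cup\{W^n>Y+\delta_{n+1}\}.
\]
As $Y\leq W^n$ on $D^{n+1}$, we have $W^{n+1}\leq W^n$. By normalisation, $W^1\leq1\leq Y+\delta_1$. It follows that $W^n\leq Y+\delta_n$ for all $n\leq r$.

We show by backward induction on $k$ that $W^n_k\leq U_k+\delta_n$ for all $n\leq r$. This is clear for $k=N$. Let $k<N$. Off $D^n_k$, we have
\[
W^n_k\leq(Y_k+\delta_n)\wedge(F_k[U_{k+1}]+\delta_n)=U_k+\delta_n.
\]
On $D^{m+1}_k\setminus D^m_k$, with $m<n$, the inequality just proved applies to $W^m_k$. It gives
\[
W^n_k=Y_k<W^m_k-\delta_{m+1}\leq U_k+1/r\leq U_k+\delta_n.
\]
Hence $W^r\leq U+1/r$, and Lemma \ref{L3} applies.
\end{proof}

\paragraph{Optimality of the rates.}
We now construct the game of Theorem \ref{T3}, first without normalisation. Let
\[
b:=4R,\qquad K_j:=(R+1-j)\,b\quad(1\leq j\leq R),\qquad n:=K_1+1=4R^2+1.
\]
A \emph{state} is a vector $z=(z^1,\dots,z^R)\in\{\lo,\mi,\hi\}^R$. The filtration is generated by independent, uniformly distributed states $Z_1,\dots,Z_N$.

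Each date $1\leq k<N$ has a \emph{level} $j\in\{1,\dots,R\}$, and is either \emph{ordinary} or \emph{special}. The dates are arranged as follows.
\begin{itemize}
\item A \emph{$1$-cycle} is a single date of level $1$. For $j\geq2$, a \emph{$j$-cycle} is a date of level $j$ followed by a $(j-1)$-block. A cycle is called ordinary or special according to its first date.
\item A \emph{$j$-block} consists of $n-1$ ordinary $j$-cycles followed by a special $j$-cycle.
\item The dates $1,\dots,N-1$ form one special $R$-cycle.
\end{itemize}
A $j$-cycle has at most $(n+1)^{j-1}$ dates, so $N\leq(4R^2+2)^R$.

Let $\mu(\hi):=1$ and $\mu(\mi):=0$. Let $\mu(\lo):=0$ at ordinary dates, and $\mu(\lo):=-\infty$ at special dates. For a real function $w$ of the state, we set, at a date $k$ of level $1$,
\[
\Psi_k(z,w):=K_1\wedge\max\{0,\ w(z)+\mu(z^1)\}.
\]
At a date $k$ of level $j\geq2$, we set
\begin{equation}\label{psi}
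\Psi_k(z,w):=K_j\wedge\max\big\{0,\ w(z[\lo])+1,\ w(z[\mi])+\mu(z^j),\ w(z[\hi])-b\big\},
\end{equation}
where $z[a]$ is the state $z$ with its coordinate $j-1$ replaced by $a$. The evaluation of agent 2 is given by $\rho_0:=E$ and
\[
\rho_k[\eta]:=\Psi_k\big(Z_k,\eta(Z_1,\dots,Z_k,\cdot)\big),\qquad1\leq k<N.
\]
It is non-expansive, and it preserves the interval $[0,K_1]$. The pay-offs of agent 2 are
\[
Y\equiv b,\qquad X_1:=3R,\qquad X_N:=b,\qquad X_k:=0\ \text{ at the other dates}.
\]
Agent 1 has zero pay-offs and uses conditional expectations.

The idea is the following. A one-agent problem which cannot see coordinate $j$ has two options in a $j$-block. If it imposes a stop, it loses the difference between $\lo$ and $\mi$. If it does not, the value at $\hi$ climbs to $K_j$. In both cases, coordinate $j+1$ drops out of \eqref{psi}. In the process $U$, by contrast, the value at $\hi$ is held down to $b$ and the difference survives.

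\begin{lemma}\label{L5}
We have $\rho_1[U_2]=R-1$ on $\{Z^R_1=\lo\}$, and $\rho_1[U_2]=b$ elsewhere.
\end{lemma}

\begin{proof}
The statement does not involve $X_1$, so we may replace $X_1$ by $0$ in this proof. Consider a $j$-cycle occupying the dates $t,\dots,t'-1$. Suppose that $U_{t'}=x(Z_{t'})$, where $x$ depends only on the coordinates $j,\dots,R$ and takes values in $[j-1,b]$. We claim that
\begin{equation}\label{cyc}
U_t=b\wedge\max\{j-1,\ x(Z_t)+\mu(Z^j_t)\}.
\end{equation}
For $j=1$, this is the definition of $U_t$.

Assume \eqref{cyc} for $j$, and consider a $(j+1)$-cycle. Its function $x$ does not depend on coordinate $j$. We apply \eqref{cyc} to the $n$ cycles of its $j$-block, starting with the special one. Since $n\geq b$, the value of $U$ at the first date of the block is $j-1$, $x$ or $b$, according as coordinate $j$ is $\lo$, $\mi$ or $\hi$. Substituting these values in \eqref{psi}, and using $K_{j+1}\geq b$, we obtain \eqref{cyc} for $j+1$.

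We conclude by taking $j=R$ and $x\equiv b$, since $0\leq\rho_1[U_2]\leq K_R=b$.
\end{proof}

Let $\ch^j$ now denote the filtration generated by the first $j$ coordinates of the states. The filtration $\ch^0=\cg^0$ is trivial.

\begin{lemma}\label{L6}
We have $\cg^j\subset\ch^j$ for $0\leq j\leq R-1$.
\end{lemma}

\begin{proof}
Let $1\leq j\leq R-1$, and consider a one-agent problem with $\ch^{j-1}$-adapted data $(\xi,D)$. It suffices to show that its continuation values are $\ch^j$-adapted. For agent 1, this follows from independence.

For agent 2, we show by backward induction that $\rho_k[V_{k+1}]$, and hence $V_k$, is measurable with respect to $\ch^{j-1}_k\vee\sigma(Z^j_k)$ for $k\geq1$. The terminal value $V_N=\xi_N$ has this property.

At a date of level at most $j$, the operator $\Psi_k(z,\cdot)$ reads only states with the same coordinate $j$ as $z$, and $\mu$ involves only a coordinate of index at most $j$. The property is thus preserved. At a date of level at least $j+2$, the three values read in \eqref{psi} are equal. As $\mu\leq1$, the term containing $\mu$ can be omitted, and the property is again preserved.

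Let $k$ be a date of level $j+1$. A $j$-block begins at $k_0:=k+1$. We fix the history of the first $j-1$ coordinates up to $k_0$, and we denote by $v_a$ the value of $V_{k_0}$ when $Z^j_{k_0}=a$. We claim that
\begin{equation}\label{alt}
v_{\lo}=v_{\mi}\qquad\text{or}\qquad v_{\hi}\geq K_j.
\end{equation}
In the first case, the term containing $\mu$ can be omitted from \eqref{psi}. In the second case, the continuation value is $K_{j+1}=K_j-b$. So \eqref{alt} completes the induction.

To prove \eqref{alt}, we draw an edge from each state at date $t$ to each state which $\Psi_t$ reads at date $t+1$. The weight of the edge is the constant added to $w$ in the formula for $\Psi_t$. Edges of weight $-\infty$ are deleted. Let $k_1$ be the first date of the special $j$-cycle of the block, and consider the paths from $k_0$ to $k_1$.

Along such a path, coordinate $j$ keeps its initial value $a$. The dates of level $j$ in $[k_0,k_1)$ are ordinary. Hence the possible trajectories of the first $j-1$ coordinates do not depend on $a$, and neither do the values of $\xi$ and $\one_D$ along them. Moreover, the weights are the same for $a=\lo$ and $a=\mi$. If every path meets $D$ at some date in $[k_0,k_1]$, then backward induction on the tree of paths, cut at their first visit to $D$, gives $v_{\lo}=v_{\mi}$.

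Otherwise, we fix a path which avoids $D$ on $[k_0,k_1]$, we take $a=\hi$, and we evaluate $V$ along this path. We have $V_{k_1}\geq0$. If $t<k_1$ has level $i$ and the edge leaving date $t$ has weight $c_t$, then
\[
V_t\geq K_i\wedge(V_{t+1}+c_t).
\]
We deduce that, for each $i$-cycle $t,\dots,t'-1$ contained in $[k_0,k_1)$,
\begin{equation}\label{gain}
V_t\geq K_i\wedge\big(V_{t'}+\one_{\{Z^i_t=\hi\}}\big).
\end{equation}
Indeed, $\mu(z^i)=\one_{\{z^i=\hi\}}$ whenever $\mu(z^i)$ is finite, which proves \eqref{gain} for $i=1$. For $i\geq2$, coordinate $i-1$ has a constant value $a'$ along the $(i-1)$-block of the cycle. By induction on $i$,
\[
V_{t+1}\geq K_{i-1}\wedge\big(V_{t'}+n\one_{\{a'=\hi\}}\big).
\]
The weight $c_t$ is $1$, $\one_{\{Z^i_t=\hi\}}$ or $-b$, according as $a'$ is $\lo$, $\mi$ or $\hi$. Since $K_{i-1}-b=K_i$ and $n-b\geq1$, inequality \eqref{gain} holds in all three cases.

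Finally, we apply \eqref{gain} to the $n-1$ ordinary $j$-cycles between $k_0$ and $k_1$. This gives $v_{\hi}\geq K_j\wedge(n-1)=K_j$, and \eqref{alt} is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{L5}, we have $U_1=3R$ on $\{Z^R_1=\lo\}$ and $U_1=4R$ elsewhere. By Lemma \ref{L3}, the maximin value of agent 2 is $U_0=11R/3$.

Let $\sigma$ have rank at most $R-1$, and let $\tau$ be the first date $k\geq2$ with $U_k=Y_k$. If $\sigma\equiv0$, then $J_2(\tau,\sigma)=0$. Otherwise $\sigma\geq1$. We then have $M^2_1=3R$ on $\{\sigma=1\}$ and, by Lemma \ref{L2}, $M^2_1\leq\rho_1[U_2]$ on $\{\sigma\geq2\}$. By Lemma \ref{L6}, these two events are independent of $Z^R_1$. Hence
\[
J_2(\tau,\sigma)\leq3R\,P(\sigma=1)+\frac{(R-1)+8R}3\,P(\sigma\geq2)\leq3R=U_0-\frac{2R}3.
\]
It remains to divide the pay-offs by $K_1=4R^2$ and to replace $\rho_k$ by $\eta\mapsto\rho_k[K_1\eta]/K_1$. Agent 2 is then normalised, $Y-X\leq1/R$, and the loss $2R/3$ becomes $1/(6R)$.
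\end{proof}

\begin{remark}\label{Rgap}
Theorem \ref{T3} concerns prudent equilibria only. For arbitrary $\varepsilon$-equilibria of the games of Theorem \ref{T2} i), Theorem \ref{T1} ii), after an affine change of the pay-offs, gives a lower bound of order $\log(1/\varepsilon)$ on the rank. We do not know the correct order between $\log(1/\varepsilon)$ and $1/\varepsilon$. Also, the evaluation in Theorem \ref{T3} is not translation invariant, and we do not know whether that theorem holds for coherent evaluations.
\end{remark}

\section{Appendix}

In our notation, the recursion of \cite{GQY} starts from $\tau_1=\tau_2=N$. For $n\geq3$, let $i\equiv n\pmod2$, and let $V^n$ be the value process of the best-response problem of agent $i$ with stopping set $(\{\tau_{n-1}\leq k\})_k$. Let $\tilde\tau_n$ be the first date $k$ such that $V^n_k=X^i_k$ or $k=\tau_{n-1}$. Then
\[
\tau_n:=\tilde\tau_n\wedge\tau_{n-2}\ \text{ on }\{\tilde\tau_n\wedge\tau_{n-2}<\tau_{n-1}\},\qquad\tau_n:=\tau_{n-2}\ \text{ elsewhere}.
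\]
After $r$ problems, the current strategies are $\tau_{r+1}$ and $\tau_{r+2}$.

\begin{proposition}
i) We have $\tau_n=\tau_{n-2}$ for all $n\geq N+4$. The recursion thus reaches its limit after at most $N+1$ problems.

ii) For each $N$, there is a deterministic game with linear evaluations and pay-offs in $[0,1]$ in which, after any number $r\leq N-1$ of problems, one of the agents can gain at least $1/2$ by deviating.
\end{proposition}

\begin{proof}
i) The definition gives $\tau_n\leq\tau_{n-2}$ and $\tau_n\wedge\tau_{n-1}\leq\tilde\tau_n$. We show by induction on $n\geq4$ that $\tau_n\leq N+3-n$ on $\{\tau_n<\tau_{n-2}\}$, which implies the statement. This is clear for $n=4$.

Let $n\geq5$, $k>N+3-n$ and $A:=\{\tau_n=k<\tau_{n-2}\}\in\cf_k$. On $A$, we have $k=\tilde\tau_n<\tau_{n-1}$, so $\tau_{n-1}=\tau_{n-3}$ by the induction hypothesis. By the zero-one law, $V^{n-2}_k=V^n_k=X^i_k$ on $A$. Hence $\tilde\tau_{n-2}\leq k<\tau_{n-2}\wedge\tau_{n-3}$ on $A$, and $A$ is a null set.

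ii) Let each $\rho^i_k$ be the identity. Let $X^i_k=Y^i_k:=(N+k)/(2N)$ if $k\equiv N-i\pmod2$, and $X^i_k=Y^i_k:=0$ otherwise. By induction, $\tau_n=N+2-n$ for $2\leq n\leq N+2$. After $r\leq N-1$ problems, the game ends at date $N-r\geq1$. One of the agents receives $0$, and he would receive at least $1/2$ by stopping one date earlier.
\end{proof}

\end{document}
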